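\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\RR{\mathbb R}
\def\PP{\mathrm P}
\def\EE{\mathrm E}
\def\sgn{\operatorname{sgn}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax Rates for the Classification of Gaussian Mixture Data,\\ Attained by Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the minimax excess risk for classifying data in $\RR^d$ drawn from a Gaussian Mixture Model (GMM) with $K$ components. The weights, means and covariances are arbitrary, except that components with opposite labels must differ by a fixed amount in total variation. With $n$ observations and no noise condition, the rate is $(d^2/n)^{3/4}$ for $K=2$ and $(d^2/n)^{(2K-3)/(4K-7)}$ for $K\ge3$. When the means and covariances are bounded, it is $(d^2/n)^{(2K-1)/(4K-4)}$. We also find the rate for unrestricted parameters under every Tsybakov noise exponent $q\in[0,1]$. The exponent $(q+1)/(q+2)$ of Zhou and Huo is optimal in this class exactly when $K\ge3$ and $q\ge 1/(2K-4)$, and it is never optimal for bounded parameters. A deep ReLU network fitted by least squares attains these rates. Its depth grows logarithmically with the range of the parameters. The main tool is a dimension-free inequality showing that a $K$-component model cannot both flatten its regression function to the highest order and hide a narrow perturbation in the flat region.
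\end{abstract}

\section{Introduction}
This paper asks how accurately one can classify data generated by a mixture of Gaussian distributions. Let $(X,Y)\in\RR^d\times\{-1,1\}$ have law $\rho$, where $X$ is drawn from one of $K$ Gaussian components and $Y$ is the label of that component. The regression function is $f_\rho(x)=\EE[Y|X=x]$ and the Bayes classifier is $f_c=\sgn (f_\rho)$. With $R(f)=\PP(\sgn f(X)\ne Y)$, the excess risk of a function $f$ is
\begin{equation}\label{excess}
R(f)-R(f_c)=\EE\big[|f_\rho(X)|\,\mathbf 1\{\sgn f(X)\neq f_c(X)\}\big].
\end{equation}

Zhou and Huo \cite{ZH} proved that a deep ReLU network trained on $n$ observations has excess risk $O(n^{-\frac{q+1}{q+2}}(\log n)^4)$ under a Tsybakov-type noise condition with exponent $q$. Their aim was a guarantee for general mixtures, free of restrictions on the parameters and of the curse of dimensionality. Three questions remain. Which noise exponent does a mixture have? Is the rate optimal? How does the risk depend on the dimension and on the parameters, both of which enter their constant? We answer these questions by computing the minimax rate.

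The answer has a simple source. A signed sum of $k$ Gaussians can vanish to order $2k-2$. An adversary can spend $K-1$ components to make $f_\rho(x)\approx x_1^m$, with $m=2K-4$. The last component, light and narrow, then decides the sign of $f_\rho$ in a slab $|x_1|\le\delta$. Its roughly $d^2$ parameters cannot be learned if $n\delta^{2m+1}\lesssim d^2$, and this costs an excess risk of order $\delta^{m+1}=(d^2/n)^{(2K-3)/(4K-7)}$. Most of our work goes into proving that, for $K\ge3$, no other use of the $K$ components does more harm.

\subsection{Related Work}
Sharp rates are known for two Gaussian components in several settings: with a common covariance \cite{Li,Buna}, and for quadratic discriminant analysis under a margin assumption \cite{CZ}. An overspecified fit to two Gaussians is analysed in \cite{Bolatov}. For general mixtures, Jalali et al.\ \cite{Jalali} studied approximation by sigmoid networks, and \cite{ZH} is the work closest to ours. Ashtiani et al.\ \cite{Ash} estimate an arbitrary GMM in total variation at the rate $(Kd^2/n)^{1/2}$, up to logarithms, and the plug-in classifier inherits that rate. Estimation of the mixture parameters is a different problem, whose rates also depend on the number of components and their separation \cite{HN,NLRH}.

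The exponent $(q+1)/(q+2)$ is the general one for a VC class under the noise condition \cite{Tsy,MN}. It is also what the comparison inequality of Audibert and Tsybakov \cite{AT} gives from a parametric $L^2$ rate, and it is the infinite-smoothness limit of the network rate for H\"older regression functions in \cite{Kim}. These arguments cannot give our upper bounds. The best noise exponent shared by all separated mixtures is $1/(2K-2)$, and inserting it yields only $(2K-1)/(4K-3)$. We know of no earlier matching upper and lower bounds for separated mixtures with a general number of components. Table \ref{tab} compares the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Parameters & Condition & Rate & Bound\\ \hline\hline
\cite{Ash} & arbitrary & none & $(d^2/n)^{1/2}$ & upper\\ \hline
\cite{ZH} & enter the constant & $q$-noise & $n^{-\frac{q+1}{q+2}}$ & upper\\ \hline\hline
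this work & arbitrary, $K\ge3$ & separation & $(d^2/n)^{\frac{2K-3}{4K-7}}$ & upper and lower\\ \hline
this work & arbitrary & separation, $q$-noise & $(d^2/n)^{\gamma}$, see \eqref{exponents} & upper and lower\\ \hline
this work & bounded & separation & $(d^2/n)^{\frac{2K-1}{4K-4}}$ & upper and lower\\ \hline
\end{tabular}
\caption{Excess risk for mixtures of $K$ Gaussians, without logarithmic factors.}
\label{tab}
\end{table}

Our proofs borrow several ideas. The bound $2k-2$ on the zeros of a sum of Gaussians, and the use of the heat equation in this setting, are due to Kalai, Moitra and Valiant \cite{KMV}. Uniform growth bounds are obtained from a Noetherian argument in the manner of Fran\c{c}oise and Yomdin \cite{FY}. Lemma \ref{tools} is an analogue, for quadratic exponents, of the Tur\'an--Nazarov inequality \cite{Naz}. Reducing a small-ball estimate to lines is familiar from Carbery and Wright \cite{CW}, although we choose the lines differently.

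\subsection{Our Contributions}
\begin{enumerate}
\item Theorem \ref{main1} bounds the probability that $f_\rho$ is small while another $K$-component model disagrees with it. The constants do not depend on the dimension, weights, means or covariances. As a special case, the noise condition holds automatically for every $q<1/(2K-2)$.
\item Theorem \ref{main2} bounds the excess risk of a ReLU network with $K(d^2+d+2)$ trainable parameters. The network does not use the separation or the noise exponent, and $K$ can be selected from the data.
\item Theorem \ref{main3} gives lower bounds for all classifiers, which match in both $n$ and $d$.
\end{enumerate}
Section \ref{sec:form} sets up the problem and Section \ref{sec:I} states Theorem \ref{main1}. Section \ref{sec:method} describes the network, and Section \ref{sec:II} states the rates. The three theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}, and Section \ref{sec:concl} concludes. Supporting lemmas are proved in the Appendix.

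\section{Problem Formulations}\label{sec:form}
\subsection{Gaussian mixtures and their regression functions}
Fix $K\ge2$. A GMM has weights $w_j>0$ summing to one, labels $y_j\in\{-1,1\}$, and nondegenerate Gaussian densities $\phi_j$ with means $\mu_j$ and covariances $\Sigma_j$, for $j=1,\dots,K$. Components may repeat, so mixtures with fewer components are included. The marginal $\rho_X$ has density $p=\sum_jw_j\phi_j$, and $f_\rho=\sum_jy_jw_j\phi_j/p$. Hence $f_\rho$ belongs to
\[
\mathcal S_K=\Big\{\frac{\sum_{j=1}^Ka_je^{Q_j}}{\sum_{j=1}^Ke^{Q_j}}:\ a_j\in[-1,1],\ Q_j\text{ a real polynomial of degree at most }2\Big\}.
\]
We call the $Q_j$ the exponents, and write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

\subsection{Separation and noise conditions}
\begin{assumption}\label{sep}
For some $\Delta\in(0,1)$, we have $\mathrm{TV}(\phi_i,\phi_j)\ge\Delta$ whenever $y_i\ne y_j$.
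\end{assumption}
Since $\Delta$ may be small, the classes may overlap heavily. A mixture in which no Gaussian carries both labels satisfies the assumption for some $\Delta$. Without it, two identical components with weights $\frac12\pm cn^{-1/2}$ already force the rate $n^{-1/2}$.

\begin{assumption}\label{noise}
For some $q\in[0,1]$ and $c_0\ge1$, we have $\PP(|f_\rho(X)|\le t)\le c_0t^q$ for all $t>0$.
\end{assumption}
For $q=0$ this is no assumption. Exponents $q>1$ are impossible if $f_\rho$ takes both signs: integrating over segments that join a ball where $f_\rho>0$ to a ball where $f_\rho<0$ gives $\PP(|f_\rho|\le t)\ge c(\rho)t$ for small $t$. The condition in \cite{ZH} is placed on $pf_\rho$ in place of $f_\rho$. It implies ours with constant $c_0\|p\|_\infty^q$.

Let $\mathcal P_\infty$ be the set of all $K$-component GMMs on $\RR^d$ that satisfy both assumptions. For $1\le B<\infty$, let $\mathcal P_B$ be the subset on which
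\begin{equation}\label{bounded}
\|\mu_j\|\le B,\qquad \|\Sigma_j-I\|_F\le B,\qquad \|\Sigma_j^{-1}-I\|_F\le B\qquad\text{for all }j.
\end{equation}

\section{Main Results I: A Localized Noise Inequality}\label{sec:I}
Put $q_0=1/(2K-2)$. Let $\mathcal S_{K,B}$ consist of the members of $\mathcal S_K$ with exponents
\begin{equation}\label{heads}
Q_j(x)=c_j-\tfrac12\|W_jx+b_j\|^2,\qquad c_j\in\RR,\quad\|W_j^TW_j-I\|_F\le B,\quad\|b_j\|\le2B^2,
\end{equation}
where $W_j\in\RR^{d\times d}$. Under \eqref{bounded} we have $f_\rho\in\mathcal S_{K,B}$, with $W_j=\Sigma_j^{-1/2}$ and $b_j=-W_j\mu_j$.

\begin{theorem}\label{main1}
There is a constant $C$, depending only on $K$, with the following property. Let $\rho$ satisfy Assumption \ref{sep}, and let $G\in\mathcal S_K$, $n\ge3$ and $1/n\le t\le1/2$. Define
\[
P_t=\PP\big(|f_\rho(X)|\le t,\ |G(X)-f_\rho(X)|\ge t/4\big),\qquad \omega=\min\{1,\|G-f_\rho\|_\rho^2/t^2\}.
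\]
Then
\begin{equation}\label{loc1}
P_t\le C\Delta^{-1}(\log n)^C\,t^{q_0}\omega^{2q_0}+C/n.
\end{equation}
If moreover \eqref{bounded} holds and $G\in\mathcal S_{K,B}$, then
\begin{equation}\label{loc2}
P_t\le CB^3\Delta^{-1}(\log n)^C\,t^{q_0}\omega+C/n.
\end{equation}
\end{theorem}

Taking $G\equiv1$ and $n=\lceil1/t\rceil+1$ gives
\[
\PP(|f_\rho(X)|\le t)\le C\Delta^{-1}(\log(2/t))^C\,t^{1/(2K-2)}.
\]
The power of $t$ is sharp, as the mixture on $\RR$ with $pf_\rho\propto e^{-x^2}(1-e^{-x^2})^{K-1}$ shows. The factor $\omega^{2q_0}$ carries information that no noise condition provides, and it leads to the optimal rate. No separation is required of $G$, so the theorem applies to an unconstrained fit.

\section{Methodology}\label{sec:method}
Like the network of \cite{ZH}, ours has one branch for each component. We normalize the branches by a softmax and use the square loss. Write $\sigma(u)=\max\{u,0\}$.

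\subsection{Two fixed subnetworks}
By \cite[Propositions 2 and 3]{Yar} and rescaling, squares and products of numbers in $[-T,T]$ can be computed to accuracy $\epsilon$ by ReLU networks with $O(\log(T/\epsilon))$ weights. Fix a squaring network $S$ with
\[
|S(r)-r^2|\le1/(2nd)\qquad\text{for }|r|\le5B^2n\sqrt d.
\]
Fix also a ReLU network $\Pi:\RR^K\to\RR^K$ whose output is everywhere within $1/(2n)$, in $\ell^1$, of $(e^{u_j}/\sum_ie^{u_i})_j$. To build it, first subtract $\max_iu_i$ from every input. For $u\le0$, the function $\sigma(1+2^{-r}u)^{2^r}$ is within $2^{-r}$ of $e^u$ and takes $r$ squarings. The reciprocal of the resulting sum $s\in[1/2,2K]$ is approximated by $\frac1{2K}\prod_{i<r}(1+(1-s/2K)^{2^i})$. With $r=O(\log n)$, the network $\Pi$ has $O((\log n)^2)$ weights for fixed $K$.

\subsection{Defining the hypothesis space}
\begin{definition}
For $1\le B<\infty$, the space $\mathcal H_B$ consists of the ReLU networks
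\[
f(x)=\sum_{j=1}^Ka_j\Pi_j\big(\widetilde Q_1(x),\dots,\widetilde Q_K(x)\big),\qquad
\widetilde Q_j(x)=c_j-\frac12\sum_{i=1}^dS\big((W_jx+b_j)_i\big),
\]
with $a_j\in[-1,1]$ and with $c_j,W_j,b_j$ as in \eqref{heads}. We write $G_f$ for the member of $\mathcal S_{K,B}$ with the same parameters. For $B=\infty$ we use exact gates, so that $\mathcal H_\infty=\mathcal S_K$ and $G_f=f$.
\end{definition}
For fixed $K$, a network in $\mathcal H_B$ has $O(d^2+d\log(Bdn)+(\log n)^2)$ weights.

\begin{lemma}\label{net}
If $\rho\in\mathcal P_B$, there is a set $\Omega$ with $\rho_X(\Omega)\ge1-n^{-2}$ on which $|f-G_f|\le1/n$ for all $f\in\mathcal H_B$.
\end{lemma}
\begin{proof}
Only $B<\infty$ needs proof. Take $\Omega=\{\|x\|\le2Bn\sqrt d\}$ and apply Markov's inequality with $\EE\|X\|^2\le3B^2d$. On $\Omega$ we have $\|W_jx+b_j\|\le5B^2n\sqrt d$, so $|\widetilde Q_j-Q_j|\le1/(4n)$. The softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, and the claim follows.
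\end{proof}

\section{Main Results II: Minimax Rates of the Excess Risk}\label{sec:II}
For an i.i.d.\ sample $z=\{(X_i,Y_i)\}_{i=1}^n$, let $\varepsilon_z(f)=\frac1n\sum_i(Y_i-f(X_i))^2$. Let $f_z$ minimize $\varepsilon_z$ over $\mathcal H_B$ to within $1/n$. Put $q_1=\max\{q,\frac1{2K-2}\}$ and, for $K\ge3$, $q_2=\max\{q,\frac1{2K-4}\}$. Define
\begin{equation}\label{exponents}
\beta=\frac{q_1+1}{q_1+2-q_0},\qquad
\gamma=\begin{cases}\dfrac{q_2+1}{q_2+2},&K\ge3,\\[2mm] \beta,&K=2.\end{cases}
\end{equation}

\begin{theorem}\label{main2}
Let $n\ge3$, $1\le B\le\infty$ and $\rho\in\mathcal P_B$. With probability at least $1-2/n$,
\[
R(f_z)-R(f_c)\le C(\log n)^C\min\Big\{\Big(\frac{d^2}n\Big)^\gamma,\ B^3\Big(\frac{d^2}n\Big)^\beta\Big\},
\]
where $C$ depends only on $K,\Delta,q$ and $c_0$. The same bound holds in expectation.
\end{theorem}
The first bound does not involve $B$. A generous choice of $B$ therefore costs only depth.

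\begin{theorem}\label{main3}
There are $c,C>0$, depending only on $K,\Delta$ and $q$, with the following property. Let $n\ge d^2$, and suppose that $q=0$ or $c_0\ge C$. Then every classifier $\hat f$ computed from $n$ observations satisfies
\[
\sup_{\rho\in\mathcal P_\infty}\EE[R(\hat f)-R(f_c)]\ge c\,(d^2/n)^\gamma.
\]
If also $q\le q_0$ and $B\ge C$, then
\[
\sup_{\rho\in\mathcal P_B}\EE[R(\hat f)-R(f_c)]\ge c\,(d^2/n)^\beta.
\]
\end{theorem}

Thus $\gamma$ is the minimax exponent of $\mathcal P_\infty$ for all $K\ge2$ and $q\in[0,1]$. With no noise condition, it equals $\frac34,\frac35,\frac59,\frac7{13},\dots$ for $K=2,3,4,5,\dots$. For $K\ge3$, assuming a noise exponent $q\le1/(2K-4)$ does not improve it. For bounded parameters and no noise condition, the exponents are $\frac34,\frac58,\frac7{12},\frac9{16},\dots$. Finally, $\beta>(q+1)/(q+2)$ for all $K$ and $q$, so Theorem \ref{main2} improves the exponent of \cite{ZH} for every separated mixture with bounded parameters.

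\section{Proof of Theorem \ref{main1}: The Localized Noise Inequality}\label{sec:p1}
We collect facts about sums of Gaussians on a line, prove the inequality on an interval, and then pass to $\RR^d$. In this section $c,C>0$ depend only on $K$ and may change from line to line.

\subsection{Sums of Gaussians on a line}
Kalai, Moitra and Valiant \cite{KMV} proved that a nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2k-2$ real zeros. Sign changes survive small perturbations and multiplication by $e^{-Mx^2}$. This gives the following form of their result.

\begin{lemma}\label{zeros}
If $a_j\in\RR$ and the $Q_j$ are real polynomials of degree at most $2$, then $\sum_{j=1}^ka_je^{Q_j}$ has at most $2k-2$ sign changes on $\RR$.
\end{lemma}

For such a polynomial, put
\[
\lambda(Q,x)=\max\{|Q'(x)|,|Q''|^{1/2}\},\qquad\lambda(Q)=\lambda(Q,0).
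\]
This quantity is subadditive in $Q$, and $\lambda(Q(x+s\,\cdot))=s\lambda(Q,x)$ for $s>0$. Let $\mathcal E_k$ be the set of sums of at most $k$ terms $a_je^{Q_j}$ with all $\lambda(Q_j)\le1$. For a function on $\RR$, write $\|g\|=\sup_{[0,1]}|g|$. The next lemma is proved in Appendix \ref{app:tools}.

\begin{lemma}\label{tools}
Let $g=\sum_ja_je^{Q_j}\in\mathcal E_k$.
\begin{enumerate}
\item[(a)] If $E\subset[0,1]$ has measure at least $\alpha>0$, then $\|g\|\le C_{k,\alpha}\|g\|_{L^2(E)}$.
\item[(b)] If $0<\delta\le1$, then $\sup_{[0,\delta]}|g|\ge c_k\delta^{2k-2}\|g\|$.
\item[(c)] Suppose that one term of $g$ is the constant $1$, and that $\lambda(Q_j)\ge\theta$ whenever $a_j<0$, where $0<\theta\le1$. Then $\|g\|\ge c_k\theta^{2k-2}$. If $k\ge2$, then also $\|g\|\ge c_k\theta^{2k-4}\max_j\lambda(Q_j)^2$.
\end{enumerate}
\end{lemma}

Call a univariate $H\in\mathcal S_k$, $k\le K$, \emph{tame} if it has a representation in which one exponent is $0$, all exponents have $\lambda\le1/2$, and each exponent is nonpositive somewhere in $[0,1]$. Its numerator then lies in $\mathcal E_k$, and its denominator lies between $1$ and $C$ on $[0,1]$. The difference of two tame functions, written over the product of their denominators, has numerator in $\mathcal E_{K^2}$. So Lemma \ref{tools}(a) gives
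\begin{equation}\label{tame}
\|H-H'\|\le C\|H-H'\|_{L^2(E)}\qquad\text{for tame }H,H'\text{ and }|E|\ge1/(2K).
\end{equation}

\subsection{The inequality on an interval}
\begin{proposition}\label{oned}
Let $0<t\le1/2$, $0<\theta\le1$ and $L\ge\max\{1,\log(1/t)\}$. Let $F=\sum_jy_je^{R_j}/\sum_je^{R_j}$ and $G$ be univariate members of $\mathcal S_K$, where $y_j=\pm1$, $y_1=1$ and $R_1=0$. Denote the exponents of $G$ by $Q_i$. Put $\omega=\min\{1,t^{-2}\int_0^1(F-G)^2\}$. Let $A$ be the set of $x\in[0,1]$ at which
\[
|F|\le t,\qquad|F-G|\ge t/4,\qquad R_j\le0\text{ for all }j,\qquad\lambda(R_j,x)\ge\theta\text{ whenever }y_j=-1.
\]
\begin{enumerate}
\item[(a)] We have $(\theta|A|)^{2K-2}\le CL^Ct\omega^2$.
\item[(b)] Let $\Gamma\ge1$. If $A$ contains a point $x_0$ at which all $\lambda(R_j,x_0)$ and $\lambda(Q_i-Q_j,x_0)$ are at most $\Gamma$, then $\omega\ge c/\Gamma$.
\end{enumerate}
\end{proposition}

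\begin{proof}
Once a point $x_0$ is chosen, we write $F_s(u)=F(x_0+su)$ and $G_s(u)=G(x_0+su)$.

For (b), reflect $[0,1]$ if necessary so that $x_0\le1/2$, and take $s=1/(2\Gamma)$. Then $F_s$ is tame. So is $G_s$, after subtracting from all its exponents the one that is largest at $x_0$. By \eqref{tame}, $t^2/16\le Cs^{-1}\int_0^1(F-G)^2$, which proves (b).

For (a), assume $|A|>0$ and put $m=2K-4$.

\medskip\noindent\emph{Step 1: choice of an interval.}
After clearing denominators, $A$ is described by at most $C$ inequalities $h\ge0$, where $h$ is a polynomial of degree at most two or a sum as in Lemma \ref{zeros} with at most $K^2$ terms. Cut $[0,1]$ at the sign changes of these functions and of all $R_j+L$. This gives at most $C$ closed pieces, each of which lies in $A$ or meets it in a finite set. So there is an interval $J\subset A$ with $|J|\ge c|A|$ on which each index $j$ is either \emph{active}, meaning $-L\le R_j\le0$, or satisfies $R_j\le-L$.

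For active $j$, Markov's polynomial inequality gives $\lambda(R_j,x)\le CL/|J|$ on $J$. After a reflection, the left endpoint $x_0$ of $J$ is at most $1/2$. Choose $\delta=c|J|/L$, with $c$ so small that $\delta\le|J|/2$ and $\delta\lambda(R_j,x_0)\le1/2$ for all active $j$. Then $|A|\le CL\delta$. Since $|F-G|\ge t/4$ on $J$, we also have $\delta\le16\omega$. It suffices to prove
\begin{equation}\label{goal}
(\theta\delta)^{m+2}\le CL^Ct\omega^2.
\end{equation}

\noindent\emph{Step 2: some index is not active.}
The function $g(u)=\sum_{j\text{ active}}y_je^{R_j(x_0+\delta u)}$ lies in $\mathcal E_{K-1}$, and $\|g\|\le Kt+Ke^{-L}\le2Kt$. Lemma \ref{tools}(c) gives $(\theta\delta)^m\le Ct$. Together with $\delta\le16\omega$, this proves \eqref{goal}.

\medskip\noindent\emph{Step 3: all indices are active.}
Put $\Lambda=\max_j\lambda(R_j,x_0)$ and $\ell=\frac12\min\{1,1/\Lambda\}$. Some $y_j$ equals $-1$, because $|F(x_0)|<1$, and so $\Lambda\ge\theta$. Thus $\ell\ge\delta$ and $\Lambda\ell\ge\theta/2$. For $0<s\le\ell$, the function $F_s$ is tame, and Lemma \ref{tools}(c) gives
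\begin{equation}\label{growth}
\|F_s\|\ge c(\theta s)^m(\Lambda s)^2\ge c(\theta s)^{m+2}/\ell^2.
\end{equation}
With $s=\delta$ we get $(\theta\delta)^{m+2}\le Ct\ell^2$. Therefore
\begin{equation}\label{enough}
\text{\eqref{goal} holds whenever }\ell\le CL^C\omega.
\end{equation}

\noindent\emph{Step 4: a scale adapted to $G$.}
Let $M=C_1L$, with $C_1$ a large constant. Among the scales $s=\ell M^{-r}$, $r=0,\dots,K^2$, there is one for which no number $s\lambda(Q_i-Q_j,x_0)$ lies in $(1/2,M/2]$, since each pair excludes at most one $r$. Fix this $s$. Then $\ell\le CL^Cs$. By \eqref{enough} we may assume $s>16\omega$. This implies $s>\delta$ and $\omega<1$, and hence
\begin{equation}\label{l2}
\|F_s-G_s\|_{L^2[0,1]}\le t\sqrt{\omega/s}\le t.
\end{equation}

Call $i$ and $j$ \emph{distant} if $s\lambda(Q_i-Q_j,x_0)>M/2$. In that case the polynomial $(Q_i-Q_j)(x_0+su)$ has supremum norm at least $cM$ on $[0,1]$. By the Remez inequality for quadratics, its absolute value is at most $L$ only on a set of measure at most $C\sqrt{L/M}$. For large $C_1$, these sets together cover at most half of $[0,1]$. So there are an index $i$ and a set $E\subset[0,1]$ with $|E|\ge1/(2K)$ on which the $i$-th exponent of $G_s$ is the largest and exceeds every exponent distant from it by at least $L$.

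Delete the terms distant from $i$ from the numerator and denominator of $G_s$, and call the result $H$. Subtracting the $i$-th exponent shows that $H$ is tame. On $E$ we have $|H-G_s|\le2Ke^{-L}\le2Kt$.

\medskip\noindent\emph{Step 5: counting the terms of $H$.}
If nothing was deleted, then $H=G_s$. By \eqref{tame} and \eqref{l2},
\[
t/4\le|F_s(0)-G_s(0)|\le Ct\sqrt{\omega/s}.
\]
Thus $s\le C\omega$, and \eqref{enough} applies.

Otherwise $H$ has at most $K-1$ terms. By \eqref{tame} and \eqref{l2}, $\|F_s-H\|\le Ct$. Since $|F|\le t$ on $J$, we get $|H|\le Ct$ on $[0,\delta/s]$. Lemma \ref{tools}(b) with $k=K-1$ gives $\|H\|\le Ct(s/\delta)^m$, and so $\|F_s\|\le Ct(s/\delta)^m$. Comparing with \eqref{growth},
\[
\theta^{m+2}\delta^m\le Ct(\ell/s)^2\le CL^Ct.
\]
Multiplying by $\delta^2\le C\omega^2$ proves \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
Along a fixed direction, the separation of two Gaussians can shrink by a factor of order $\sqrt d$. We avoid this loss with a direction that is correlated with the sample point.

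\begin{lemma}\label{line}
Suppose that Assumption \ref{sep} holds, $y_1=1$, and $\phi_1$ is the standard normal density. Put $R_j=\log(w_j\phi_j/(w_1\phi_1))$ and $L=\log n$. A standard normal vector can be written as $Z=Z_0+\xi V$, where $V$ is a random unit vector and $\xi\sim N(0,1/2)$ is independent of $(Z_0,V)$, so that with probability at least $1-1/n$,
\begin{equation}\label{good}
\lambda\big(R_j(Z+\cdot\,V)\big)\ge c\Delta/L\qquad\text{whenever }y_j=-1.
\end{equation}
\end{lemma}

\begin{proof}
Only indices with $y_j=-1$ are considered. Let $H_j=I-\Sigma_j^{-1}$ be the Hessian of $R_j$, and put
\[
s_j^2=\EE\|\nabla R_j(Z)\|^2=\|H_j\|_F^2+\|\nabla R_j(0)\|^2.
\]
We claim that $s_j\ge\Delta/2$. This is clear if $s_j>1/2$. Otherwise $\Sigma_j\preceq2I$, so the Gaussian logarithmic Sobolev inequality for $\phi_j$ gives $\mathrm{KL}(\phi_1\|\phi_j)\le s_j^2$. Pinsker's inequality then gives $\Delta\le s_j$.

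Write $Z=(Z'+Z'')/\sqrt2$ with $Z',Z''$ independent and standard normal. Let $\kappa=c_1/\sqrt L$, with $c_1$ small. Call $j$ \emph{curved} if $\|H_j\|_{\rm op}\ge\kappa s_j$, and \emph{flat} otherwise. For flat $j$, put $g_j=\nabla R_j(Z'/\sqrt2)$. Then $\EE\|g_j\|^2\ge s_j^2/2$, and $\|g_j\|$ is a $\kappa s_j$-Lipschitz function of $Z'$. By Gaussian concentration, $\|g_j\|\ge s_j/2$ except with probability $2e^{-c/\kappa^2}$.

Take a nonzero subspace of dimension at most $K$ that contains these vectors $g_j$ and, for each curved $j$, an eigenvector of $H_j$ whose eigenvalue has largest modulus. It contains a unit vector $V$, which we choose measurably in $Z'$, such that
\[
|V^TH_jV|\ge c_2\|H_j\|_{\rm op}\quad(j\text{ curved}),\qquad|V^Tg_j|\ge c_2\|g_j\|\quad(j\text{ flat}).
\]
Indeed, normalize each nonzero form to have maximum modulus one on the unit sphere of the subspace. Their product is a nonzero form, and by compactness its maximum modulus is at least some $c_2(K)>0$. Take $V$ to be a maximizer.

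For curved $j$, \eqref{good} follows at once. For flat $j$,
\[
V^T\nabla R_j(Z)=V^Tg_j+V^TH_jZ''/\sqrt2.
\]
Given $Z'$, the last term is centered normal with standard deviation at most $\kappa s_j$. Its modulus exceeds $c_2s_j/4$ with probability at most $2e^{-c/\kappa^2}$. For small $c_1$, the failure probabilities sum to at most $1/n$. Finally, set $\xi=V^TZ''/\sqrt2$ and $Z_0=Z-\xi V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $\mathcal A_j$ be the part of the event defining $P_t$ on which $w_j\phi_j$ is the largest term of $p$. Then
\begin{equation}\label{split}
P_t\le K\sum_jw_j\int_{\mathcal A_j}\phi_j.
\end{equation}
Consider $j=1$. By an affine change of variables and a change of sign, we may assume the setting of Lemma \ref{line}.

Partition $\RR$ into intervals of length $1/L$. Condition on $(Z_0,V)$ and on the interval $I$ that contains $\xi$. Except with probability $2/n$, the interval $I$ meets $[-L,L]$, and then the conditional density of $\xi$ is within a constant factor of uniform. Parametrize the segment $Z_0+IV$ by $[0,1]$ and apply Proposition \ref{oned}(a) with $\theta=c\Delta/L^2$. The conditional probability that $Z\in\mathcal A_1$ and \eqref{good} holds is at most
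\begin{equation}\label{cond}
C\Delta^{-1}L^Ct^{q_0}\min\Big\{1,\ t^{-2}\,\EE\big[(G-f_\rho)^2(Z)\,\big|\,Z_0,V,I\big]\Big\}^{2q_0}.
\end{equation}
The same holds for each $j$. Since $2q_0\le1$, the function $u\mapsto\min\{1,u\}^{2q_0}$ is concave. Averaging over the conditioning, and then over $j$ with weights $w_j$ in \eqref{split}, proves \eqref{loc1}.

Now assume \eqref{bounded} and $G\in\mathcal S_{K,B}$. In the standardized coordinates, each $R_j$ and each difference of exponents of $G$ has a Hessian of Frobenius norm at most $CB^2$, and a gradient of norm at most $CB^3$ at the origin. By Gaussian concentration, all their gradients at $Z$ have norm at most $\Gamma=CB^3L$, except with probability $1/n$. Discard this exceptional event too. On any segment that still contributes, Proposition \ref{oned}(b) shows that the minimum in \eqref{cond} is at least $c/\Gamma$. Its power $2q_0$ can therefore be replaced by $1$ at the cost of a factor $C\Gamma$. Averaging proves \eqref{loc2}.
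\end{proof}

\section{Proof of Theorem \ref{main2}: Generalization Analysis}\label{sec:p2}
Constants may now also depend on $\Delta,q$ and $c_0$. We may assume $n\ge K$.

\subsection{Upper bound of the estimation error}
\begin{lemma}\label{est}
There is an absolute constant $C_1$ such that, with probability at least $1-1/n$, all $k\le n$ and $G\in\mathcal S_k$ satisfy
\[
\|G-f_\rho\|_\rho^2\le2\big(\varepsilon_z(G)-\varepsilon_z(f_\rho)\big)+C_1k^2d^2(\log n)/n.
\]
\end{lemma}
The proof is in Appendix \ref{app:est}. With probability at least $1-1/n$, all $X_i$ lie in the set $\Omega$ of Lemma \ref{net}. Since $f_\rho=G_f$ for some $f\in\mathcal H_B$, the function $G=G_{f_z}$ then satisfies $\varepsilon_z(G)\le\varepsilon_z(f_\rho)+11/n$. So, with probability at least $1-2/n$,
\begin{equation}\label{eta}
\eta^2:=\|G-f_\rho\|_\rho^2\le Cd^2(\log n)/n.
\end{equation}

\subsection{Error decomposition}
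Let $t\ge4/n$. If $x\in\Omega$, $t/2<|f_\rho(x)|\le t$ and $\sgn f_z(x)\ne f_c(x)$, then $|G(x)-f_\rho(x)|\ge t/2-1/n\ge t/4$. Hence \eqref{excess} gives
\begin{equation}\label{shells}
R(f_z)-R(f_c)\le\frac Cn+\sum_t tP_t,
\end{equation}
where $t$ runs over the numbers $1,\frac12,\frac14,\dots$ that are at least $4/n$. In addition to Theorem \ref{main1}, Assumption \ref{noise} and Chebyshev's inequality give
\begin{equation}\label{basic}
P_t\le\min\{c_0t^q,\ 16\eta^2/t^2\}.
\end{equation}
In particular, the term $t=1$ is at most $16\eta^2$.

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem \ref{main2}]
Write $a\lesssim b$ for $a\le C(\log n)^Cb+C/n$, and let $t\le1/2$.

Suppose $K\ge3$, and put $m=2K-4$. By \eqref{basic}, $tP_t\le C\eta^{2(q+1)/(q+2)}$. By \eqref{loc1} and \eqref{basic},
\[
tP_t\lesssim\min\big\{t(\eta^4/t^3)^{1/(m+2)},\ \eta^2/t\big\}.
\]
The first entry increases with $t$, because $m+2\ge4$, and the second decreases. They agree at $t=\eta^{2m/(2m+1)}$, where both equal $\eta^{2(m+1)/(2m+1)}$. Since $\gamma=\max\{\frac{q+1}{q+2},\frac{m+1}{2m+1}\}$, we obtain $tP_t\lesssim\eta^{2\gamma}$.

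Suppose $B<\infty$. By \eqref{loc1}, \eqref{loc2} and \eqref{basic},
\[
tP_t\lesssim B^3\min\{t^{q_1+1},\ \eta^2t^{q_0-1}\}\le B^3\eta^{2\beta}.
\]
If $K=2$, then $2q_0=1$, so \eqref{loc1} gives this last bound without the factor $B^3$, for every $B\le\infty$.

There are $O(\log n)$ terms in \eqref{shells}, so \eqref{eta} proves the high-probability bound. The exceptional event adds at most $2/n$ to the expectation.
\end{proof}

\begin{remark}[Unknown $K$]
Minimize $\varepsilon_z(f)+C_2k^3d^2(\log n)/n$ over networks with $k\le n$ branches, where $C_2$ is a large absolute constant. Work on the two events above. A selected $k>K$ would make the right side in Lemma \ref{est} negative, since $k^3-K^3\ge k^2$. Hence $k\le K$, the fitted $G$ lies in $\mathcal S_K$, and \eqref{eta} holds. Theorem \ref{main2} therefore remains true for this estimator.
\end{remark}

\section{Proof of Theorem \ref{main3}: Lower Bounds}\label{sec:p3}
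Here constants depend only on $K,\Delta$ and $q$. Write points as $(x,u)\in\RR\times\RR^{d-1}$. Let $\varphi$ be the standard normal density of $u$, with $\varphi=1$ if $d=1$.

\subsection{Two families of mixtures}
The next lemma, proved in Appendix \ref{app:pack}, supplies the factor $d^2$. Expectations are taken under $\varphi$.

\begin{lemma}\label{pack}
There are polynomials $\zeta_1,\dots,\zeta_M$ in $u$ of degree at most two, with $M\ge4$ and $\log M\ge cd^2$, such that:
\begin{enumerate}
\item[(a)] $\|\nabla^2\zeta_v\|_F\le1/10$, $\|\nabla\zeta_v(0)\|\le1$, $\EE e^{3|\zeta_v|}\le C$, and $\EE|\zeta_v|^{-a}\le C_a$ for $0<a<1$;
\item[(b)] for $v\ne v'$, with probability at least $c$ we have $\zeta_v,\zeta_{v'}\in[1,C]$ and $|\zeta_v-\zeta_{v'}|\ge c$.
\end{enumerate}
\end{lemma}

Fix a large $\kappa=\kappa(\Delta)$. For independent standard exponential variables $E_1,\dots,E_k$, put
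\[
g(x)=\PP\Big(\sum_{j=1}^k\kappa^{-j}E_j\le x^2\Big)=1+\sum_{j=1}^k\alpha_je^{-\kappa^jx^2},\qquad
\alpha_j=-\prod_{i\ne j}\frac{\kappa^i}{\kappa^i-\kappa^j}.
\]
Then $\alpha_1<0$. The function $g$ is even and increases on $[0,\infty)$. It satisfies $g'(x)\asymp x^{2k-1}$ on $[0,1]$, and $g(x)\sim g_0x^{2k}$ at the origin for some $g_0>0$.

Let $t>0$ be small. Put $q_*=\max\{q,\frac1{2k}\}$, $\delta=t^{1/(2k)}$ and $\nu=t^{q_*-1/(2k)}$, so that $\nu\le1$ and $\nu\delta=t^{q_*}$. Consider
\begin{equation}\label{family}
e^{-\nu^2x^2}\varphi(u)\,\big(g(x)-h_v(x,u)\big)
\end{equation}
in two cases:
\begin{align*}
\text{(I)}\quad&k=K-2\ge1,&h_v&=t\,e^{\zeta_v(u)}e^{-x^2/\delta^2};\\
\text{(II)}\quad&k=K-1,&h_v&=|\alpha_1|\,(e^{t\zeta_v(u)}-1)\,e^{-\kappa x^2}.
\end{align*}
Case (I) adds a narrow component. Case (II) multiplies the term $\alpha_1e^{-\kappa x^2}$ by $e^{t\zeta_v}$. In both cases \eqref{family} is a signed sum of $K$ Gaussians. Let $\rho_v$ be the GMM obtained by labelling each term with its sign and normalizing the total mass. Let $\rho_0$ be the GMM obtained with $h_v=0$. All the normalizing constants are of order $1/\nu$.

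\subsection{Verifying the assumptions}
The $x$-marginals of the components are centered Gaussians. For small $t$, any two of their variances differ by a factor of at least $\kappa/2$. So Assumption \ref{sep} holds when $\kappa$ is large. In case (II) with $q\le q_0$ we have $\nu=1$, and \eqref{bounded} holds with a constant $B$.

We turn to Assumption \ref{noise}. For fixed $u$, the function $\psi=g-h_v$ has the form $g(x)-\tau e^{-bx^2}$ with $b\ge1$. Put $\tau_0=\min\{|\tau|,b^{-k}\}$. We claim that, for $s$ below a small constant,
\begin{equation}\label{level}
|\{x:|\psi(x)|\le s\}|\le C\min\big\{s^{1/(2k)},\ s\,\tau_0^{1/(2k)-1}\big\}.
\end{equation}
The second bound follows from the first whenever $s\ge c\tau_0$.

If $\tau<0$, we are in case (II). On the set in \eqref{level}, both $g(x)$ and $|\tau|e^{-\kappa x^2}$ are at most $s$. So $|x|\le Cs^{1/(2k)}$, and the set is empty unless $s\ge c|\tau|$. This proves the claim.

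If $\tau\ge0$, then $\psi$ increases on $[0,\infty)$, and the set meets this half-line in an interval. On it, $\psi'\ge c\min\{x,1\}^{2k-1}$. For $x\le1$ this follows from $\psi'\ge g'$, and for $x\ge1$ it follows from $\tau e^{-bx^2}\ge g(1)-s\ge c$. This gives the first bound. If $s\le\tau/4$, every point of the interval has $bx^2\ge1/2$ or $g(x)\ge\tau/3$. Hence $x^{2k}\ge c\tau_0$ there, which gives the second bound.

In case (I), $\tau_0=t\min\{1,e^{\zeta_v}\}$. In case (II), $\tau_0\ge ct\min\{1,|\zeta_v|\}$. By Lemma \ref{pack}(a), $\EE\tau_0^{1/(2k)-1}\le Ct^{1/(2k)-1}$ in both cases.

Where $|f_{\rho_v}|\le s\le1/2$, the negative terms of \eqref{family} total at most three times the positive ones. There the marginal density is at most $C\nu\varphi(u)$, and $|\psi|\le Cs$. So for small $s$,
\[
\PP(|f_{\rho_v}|\le s)\le C\nu\min\{s^{1/(2k)},\ s\,t^{1/(2k)-1}\}\le Cs^{q_*}\le Cs^q.
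\]
Here we used the first entry for $s\ge t$ and the second for $s\le t$. For larger $s$ the bound is trivial. Thus $\rho_v\in\mathcal P_\infty$.

\subsection{Proof of Theorem \ref{main3}}
\begin{proof}
\emph{The Bayes classifiers differ.} Put $x=\delta y$. As $t\to0$, the function $t^{-1}(g-h_v)$ converges to $g_0y^{2k}-e^{\zeta_v-y^2}$ in case (I), and to $g_0y^{2k}-|\alpha_1|\zeta_v$ in case (II). The convergence is uniform for bounded $y$ and $\zeta_v$. Each limit increases strictly in $y\ge0$, and its positive zero increases strictly with $\zeta_v\ge1$.

Fix $v\ne v'$ and a point $u$ in the event of Lemma \ref{pack}(b). By compactness, there is an interval of length $c\delta$ in $[0,C\delta]$ on which $g-h_v$ and $g-h_{v'}$ have opposite signs and modulus at least $ct$. By \eqref{excess}, the excess risks of any classifier under $\rho_v$ and $\rho_{v'}$ add up to at least
\[
2\epsilon:=c\nu\delta t=ct^{q_*+1}.
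\]

\emph{The distributions are close.} If $\bar p$ and $\bar p_0$ are unnormalized densities with masses $N$ and $N_0$, the $\chi^2$ divergence of their normalizations is at most $N_0N^{-2}\int(\bar p-\bar p_0)^2/\bar p_0$. The unnormalized densities of $\rho_v$ and $\rho_0$ differ only on the label $-1$, where the second is at least $|\alpha_1|e^{-(\nu^2+\kappa)x^2}\varphi(u)$. Hence
\[
\mathrm{KL}(\rho_v\|\rho_0)\le C\nu\int\EE[h_v^2]\,e^{\kappa x^2}dx\le
\begin{cases}C\nu\delta t^2&\text{in case (I)},\\ C\nu t^2&\text{in case (II)}.\end{cases}
\]
The right side is $Ct^r$, with $r=q_*+2$ in case (I) and $r=q_*+2-q_0$ in case (II).

Choose $t=c(d^2/n)^{1/r}$, with $c$ so small that $n\,\mathrm{KL}(\rho_v\|\rho_0)\le\frac14\log M$. A classifier has excess risk below $\epsilon$ under at most one $\rho_v$. By Fano's inequality, for some $v$ the excess risk of $\hat f$ under $\rho_v$ is at least $\epsilon$ with probability at least $1-\frac14-\frac{\log2}{\log M}\ge\frac14$. Its expectation is therefore at least $c(d^2/n)^{(q_*+1)/r}$.

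In case (I), $q_*=q_2$ and the exponent is $\gamma$. This proves the first claim for $K\ge3$. In case (II), $q_*=q_1$ and the exponent is $\beta$. This proves the first claim for $K=2$, and also the second claim.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the minimax excess risk of separated Gaussian mixtures, up to logarithms, for every number of components, dimension and noise exponent. Without a noise assumption the rate is always faster than $n^{-1/2}$, and the dimension enters only through $d^2/n$. A discriminative least squares fit suffices, and it never has to identify the components.

Several questions remain. Our constants depend on $K$ through compactness arguments, so the results do not cover a growing number of components. We have not optimized the logarithms or the dependence on $\Delta$. For fixed $B$ and $q>1/(2K-2)$, we prove only the upper bound. As in \cite{ZH}, the analysis concerns an empirical risk minimizer, and it does not show that gradient descent finds one.

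\appendix
\section{Proof of Supporting Lemmas}
\subsection{Proof of Lemma \ref{tools}}\label{app:tools}
Constants here depend only on $k$. Absorbing constant terms into the $a_j$, write $Q_j(z)=b_jz+s_jz^2/2$ with $|b_j|,|s_j|\le1$.

\medskip\noindent\emph{A growth bound.}
Let $M_i(b,s)$ be the $i$-th derivative of $e^{bz+sz^2/2}$ at $0$. It is a homogeneous polynomial of degree $i$ when $b$ has weight $1$ and $s$ has weight $2$. The vectors $v_i=(M_i(b_j,s_j))_{j\le k}$ lie in the Noetherian module $\RR[\mathbf b,\mathbf s]^k$. Hence $v_N=\sum_{i<N}p_iv_i$ for some $N=N(k)\ge1$ and some polynomials $p_i$. Taking homogeneous parts, we may assume that $p_i$ has weighted degree $N-i$. Since $(e^{Q_j})^{(i)}(z)=M_i(b_j+zs_j,s_j)e^{Q_j(z)}$, we get
\begin{equation}\label{ode}
g^{(N)}(z)=\sum_{i<N}p_i(\mathbf b+z\mathbf s,\mathbf s)\,g^{(i)}(z),\qquad z\in\mathbb C.
\end{equation}
On a disc $|z|\le r$ with $r\ge1$, the $i$-th coefficient is at most $Cr^{N-i}$. So the vector $Y=(r^{-i}g^{(i)})_{i<N}$ satisfies $|Y'|\le Cr|Y|$. Gr\"onwall's inequality gives $|g(z)|\le Ce^{C|z|^2}J(g)$, where $J(g)=\max_{i<N}|g^{(i)}(0)|$.

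By Montel's theorem, any sequence in $\mathcal E_k$ with $J=1$ has a subsequence converging locally uniformly to a nonzero entire function. That limit cannot vanish on all of $[0,1]$. Thus $J(g)\le C\|g\|$, and
\begin{equation}\label{entire}
|g(z)|\le Ce^{C|z|^2}\|g\|.
\end{equation}
In particular, every sequence in $\mathcal E_k$ with $\|g_\nu\|=1$ has a subsequence converging locally uniformly to a nonzero entire function.

\medskip\noindent\emph{Part (a).}
Otherwise there are such a sequence $g_\nu\to g$ and sets $E_\nu$ with $|E_\nu|\ge\alpha$ and $\|g_\nu\|_{L^2(E_\nu)}\to0$. For some $\epsilon>0$, the set $\{|g|\le\epsilon\}\cap[0,1]$ has measure at most $\alpha/2$. This is a contradiction.

\medskip\noindent\emph{Part (b).}
We first show that $\max_{i\le2k-2}|g^{(i)}(0)|\ge c\|g\|$. Otherwise a normalized sequence $g_\nu$ converges to some $g\not\equiv0$ with a zero of order $r\ge2k-1$ at the origin. For small $\tau>0$ and a standard normal $Z$, consider the backward heat transform
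\[
T_\tau g(x)=\EE\,g(\tau x+\mathrm i\tau Z).
\]
By \eqref{entire} and dominated convergence, $\tau^{-r}T_\tau g(x)$ tends, as $\tau\to0$, to a nonzero multiple of $\EE(x+\mathrm iZ)^r$. This is the $r$-th Hermite polynomial, which has $r$ simple real zeros. So $T_\tau g$ has at least $r$ sign changes for some small fixed $\tau$. By \eqref{entire} again, so does $T_\tau g_\nu$ for large $\nu$. However,
\[
T_\tau e^Q(x)=(1+\tau^2Q'')^{-1/2}\exp\Big(Q(\tau x)-\frac{\tau^2Q'(\tau x)^2}{2(1+\tau^2Q'')}\Big),
\]
so Lemma \ref{zeros} allows $T_\tau g_\nu$ at most $2k-2$ sign changes. This is a contradiction.

Now apply \eqref{entire} and Cauchy's estimates to $g(\delta\,\cdot)\in\mathcal E_k$. They give
\[
\sup_{[0,\delta]}|g|\ge c\max_{i\le2k-2}\delta^i|g^{(i)}(0)|\ge c\delta^{2k-2}\|g\|.
\]

\noindent\emph{Separated groups do not cancel.}
Suppose that $g=g^{\rm in}+g^{\rm out}$, where for some $a$ the terms of $g^{\rm in}$ have $\lambda\le a$ and those of $g^{\rm out}$ have $\lambda\ge a+1/k$. We claim that
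\begin{equation}\label{groups}
\|g^{\rm in}\|\le C\|g\|.
\end{equation}
Otherwise take a sequence with $\|g_\nu^{\rm in}\|>\nu\|g_\nu\|$. Along a subsequence, the division of the indices is fixed and all exponents converge. Group the terms by their limiting exponent $Q$. Because of the gap, each group lies within one of the two parts. Normalize so that the largest norm of a group sum is $1$. Then $\|g_\nu\|\to0$.

Multiply the sum of the group with limit $Q$ by $e^{-Q}$. Its exponents now tend to $0$, so the coefficients of its equation \eqref{ode} tend to $0$ locally uniformly. By \eqref{entire}, a subsequence converges, and the limit is a polynomial $P_Q$. We obtain $\sum_QP_Qe^Q\equiv0$, where not all $P_Q$ vanish and the $Q$ are distinct real polynomials with $Q(0)=0$. Comparing growth at $+\infty$ shows that this is impossible.

\medskip\noindent\emph{Part (c).}
We use induction on $k$. If no coefficient is negative, then $\|g\|\ge1$, which covers $k=1$. Otherwise $\Lambda=\max_j\lambda(Q_j)\ge\theta$. Put $\tilde g=g(\cdot/\Lambda)\in\mathcal E_k$. The values of $\lambda$ on its exponents include $0$ and $1$, so two consecutive values differ by at least $1/k$. The part $\tilde g^{\rm in}$ below this gap contains the constant $1$ and has at most $k-1$ terms. By (b), \eqref{groups} and induction,
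\[
\|g\|\ge c\Lambda^{2k-2}\|\tilde g\|\ge c\Lambda^{2k-2}\|\tilde g^{\rm in}\|\ge c\Lambda^{2k-2}(\theta/\Lambda)^{2k-4}=c\theta^{2k-4}\Lambda^2\ge c\theta^{2k-2}.\qquad\square
\]

\subsection{Proof of Lemma \ref{est}}\label{app:est}
Let $\mathcal N(\epsilon)$ be the supremum over samples of the empirical $L^1$ covering number of $\mathcal S_k$. Since $|Y|\le1$ and $|G|\le1$, \cite[Theorem 11.4]{GKKW} shows that
\[
\|G-f_\rho\|_\rho^2\le2(\varepsilon_z(G)-\varepsilon_z(f_\rho))+2\alpha\qquad\text{for all }G\in\mathcal S_k,
\]
except with probability $14\,\mathcal N(\alpha/40)\,e^{-\alpha n/2568}$.

Write $G=\sum_ja_j/\sum_ie^{Q_i-Q_j}$. Replacing $e^{Q_i-Q_j}$ by $T_{ij}=\min\{e^{Q_i-Q_j},2k/\epsilon\}$ changes $G$ by at most $\epsilon/2$. The resulting expression is $1$-Lipschitz in each $a_j$ and each $T_{ij}$, since $T_{jj}=1$. Each $T_{ij}$ is a fixed bounded monotone function of a member of a linear space of dimension $\binom{d+2}2$. The covering bound for VC-subgraph classes \cite[Theorems 9.4 and 9.5]{GKKW} gives
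\[
\log\mathcal N(\epsilon)\le Ck^2d^2\log(2k/\epsilon),\qquad0<\epsilon\le1,
\]
with an absolute constant $C$. Take $\alpha$ to be a large multiple of $k^2d^2(\log n)/n$, and sum the failure probabilities over $k\le n$. \hfill$\square$

\subsection{Proof of Lemma \ref{pack}}\label{app:pack}
For $d=1$, take the constants $1,2,3,4$. For $d\ge2$, let $N\ge0$ be the number of pairs $2\le i<j\le d-1$. The Varshamov--Gilbert bound gives at least $e^{N/8}$ vectors $e\in\{\pm1\}^N$ at mutual Hamming distance at least $N/4$. Take all the polynomials
\[
\zeta(u)=a+u_1+\frac1{10d}\sum_{2\le i<j\le d-1}e_{ij}u_iu_j,\qquad a\in\{1,2,3,4\}.
\]
Then $M\ge4e^{N/8}$. Each Hessian has trace zero and Frobenius norm at most $1/10$, which bounds $\EE e^{\pm3\zeta}$. The term $u_1$ gives $\zeta$ a density bounded by $1$, which bounds the negative moments. This proves (a).

The difference of two of these polynomials has second moment at least $c$. By Gaussian hypercontractivity and the Paley--Zygmund inequality, its modulus is at least $c$ with probability at least $c$. By Chebyshev's inequality, we may also require that both quadratic parts be bounded by a large constant. These events do not involve $u_1$. With probability at least $c$, the variable $u_1$ then places both values in $[1,C]$. This proves (b). \hfill$\square$

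\begin{thebibliography}{99}\small
\bibitem{Ash} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} 67, 2020.
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 2007.
\bibitem{Bolatov} A. Bolatov, A. Legg, I. Melnykov, A. Nurlanuly, M. Tezekbayev and Z. Assylbekov. Overspecified mixture discriminant analysis: exponential convergence, statistical guarantees, and remote sensing applications. arXiv:2510.27056, 2025.
\bibitem{Buna} A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
\bibitem{CZ} T. T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. \emph{Ann. Statist.} 49, 2021.
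\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{FY} J.-P. Fran\c{c}oise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.} 146, 1997.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HN} N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.} 44, 2016.
\bibitem{Jalali} S. Jalali, C. Nuzman and I. Saniee. Efficient deep approximation of GMMs. \emph{NeurIPS}, 2019.
\bibitem{KMV} A. T. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. \emph{STOC}, 2010.
\bibitem{Kim} Y. Kim, I. Ohn and D. Kim. Fast convergence rates of deep neural networks for classification. \emph{Neural Networks} 138, 2021.
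\bibitem{Li} T. Li, X. Yi, C. Caramanis and P. Ravikumar. Minimax Gaussian classification and clustering. \emph{AISTATS}, 2017.
\bibitem{MN} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2006.
\bibitem{Naz} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5, 1993.
\bibitem{NLRH} H. Nguyen, D. Le, A. Rinaldo and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.
\bibitem{Tsy} A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32, 2004.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{ZH} T.-Y. Zhou and X. Huo. Classification of data generated by Gaussian mixture models using deep ReLU networks. arXiv:2308.08030, 2023.
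\end{thebibliography}
\end{document}
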